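\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\def\Real{\mathbb{R}}
\def\HC{\mathcal{H}}
\def\EC{\mathcal{E}}
\def\one{\mathbf{1}}
\def\SmMap{F_{\mathrm{SM}}}
\def\NjwMap{F_{\mathrm{NJW}}}
\def\Prob{\mathsf{P}}
\def\OPT{\mathsf{OPT}}
\def\err{\mathsf{err}}
\def\ERR{\mathsf{ERR}}
\def\cut{\mathrm{cut}}
\def\tr{\mathrm{tr}}

\title{Limits of Spectral Algorithms for Clustering:\\ A Sharp Threshold for the Ng--Jordan--Weiss Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral clustering embeds a graph by means of Laplacian eigenvectors and then applies $k$-means.
For the embedding map of Ng, Jordan and Weiss, Mizutani (2019) proved that every cluster is recovered with relative error $O(k\beta/t)$.
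Here $t$ is the ratio of the $(k+1)$th eigenvalue to the $k$-way conductance, and $\beta$ is the ratio of the largest to the smallest cluster volume.
We determine how far this guarantee can be improved.
The worst-case error has a phase transition: for large $k$, it is of order $\min\{1,k\beta/t\}$ up to $t=(1/2-\delta)k^{3/2}\beta$, and of order $k\sqrt{\beta}/t$ from $t=(1/2+\delta)k^{3/2}\beta$ on.
A transition at $t=\Theta(k^{3/2}\beta)$ occurs for every $k\ge3$, and there is none for $k=2$.
We also show that the standard algorithms, which do not weight the points by degrees, need a gap that is larger by a factor of order $d_{\max}/d_{\min}$.
These results answer the two questions left open by Mizutani.
\end{abstract}

\section{Introduction}

A spectral algorithm divides the nodes of a graph into $k$ groups in two steps.
It first places the nodes in $\Real^k$ by using the bottom $k$ eigenvectors of the normalized Laplacian, and then solves a $k$-means problem on the resulting points.
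Two embedding maps are in common use \cite{Lux07}.
One is due to Shi and Malik \cite{Shi00}.
The other, due to Ng et al.\ \cite{Ng02}, scales every point to unit length.

Peng et al.\ \cite{Pen17} began the study of these algorithms on graphs with a large gap $\Upsilon=\lambda_{k+1}/\phi_k(G)$, where $\phi_k(G)$ is the $k$-way conductance.
Kolev and Mehlhorn \cite{Kol16} refined their analysis and introduced an averaged gap $\Psi\ge\Upsilon$.
Mizutani \cite{Miz21} showed that every optimal cluster is recovered with relative error $O(k/\Psi)$ under the map of Shi and Malik, and with relative error $O(k\beta/\Psi)$ under the map of Ng et al.
Here $\beta$ is the ratio of the largest to the smallest cluster volume.
All three analyses weight each point by the degree of its node.
Mizutani closed with two questions.
Can the difference between the guarantees for the two maps be reduced?
Do the standard, unweighted algorithms satisfy similar guarantees?

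As far as we know, later work has not settled either question.
Macgregor and Sun \cite{Mac22} showed that a constant gap suffices for the map of Shi and Malik, but they assume balanced clusters and bound the total error rather than the error of each cluster.
Li et al.\ \cite{Li26} recently bounded the number of misclustered nodes for the map of Ng et al.
Their bound, like Mizutani's, is linear in the largest cluster volume.
Sinop \cite{Sin16} obtained an error $O(\Upsilon^{-1/2})$ for every cluster by replacing $k$-means with another rounding method, and remarked that procedures of $k$-means type fail when the gap is below $k$.
Bhaskara et al.\ \cite{Bha24} gave counterexamples to normalized spectral bisection in a semirandom model.
We know of no lower bound on the required gap in terms of $\beta$ or of the degrees.

This paper makes two contributions.
First, we find the worst-case error for the map of Ng et al.\ (Theorem~\ref{Theo: Main}).
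For $k\ge3$, Mizutani's gap assumption $\Psi=\Omega(k\beta)$ is necessary, and his error bound remains tight until the gap reaches order $k^{3/2}\beta$.
At that point the worst-case error, as a function of $\Upsilon$, drops by a factor of $\sqrt\beta$.
For large $k$ the drop takes place at $\frac12k^{3/2}\beta$.
Both the improved guarantee and the constant $\frac12$ are matched by examples.
Second, we answer the second question in the negative.
The gap needed by the standard algorithms grows linearly with the ratio of the maximum to the minimum degree (Theorem~\ref{Theo: Standard}).

Sections \ref{Sec: Preliminaries} and \ref{Sec: Overview} fix the notation and describe the algorithms.
Section \ref{Sec: Analysis} states the results and reduces Theorem \ref{Theo: Main} to an upper and a lower bound.
Section \ref{Sec: Structure} presents a structure theorem for the normalized embedding.
Section \ref{Sec: Bounds} proves the bounds, and Section \ref{Sec: Proof of structure} proves the structure theorem.

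\section{Preliminaries} \label{Sec: Preliminaries}

Graphs $G=(V,E)$ are simple, undirected and unweighted.
They have more than $k\ge2$ nodes, none of which is isolated.
We write $d_v$ for the degree of $v$.
For $S\subseteq V$, let $\mu(S)=\sum_{v\in S}d_v$ be its {\it volume}, $\cut(S)$ the number of edges leaving it, and $\one_S$ its indicator function.
For $f,g:V\to\Real$, put
\[
 \langle f,g\rangle=\sum_{v}d_vf(v)g(v),\qquad
 \EC(f,g)=\sum_{\{u,v\}\in E}(f(u)-f(v))(g(u)-g(v)).
\]
We abbreviate $\|f\|^2=\langle f,f\rangle$, $\EC(f)=\EC(f,f)$ and $f_+=\max\{f,0\}$.

Let $N=D^{-1}L$, where $D$ is the degree matrix and $L$ is the Laplacian.
Then $\EC(f,g)=\langle f,Ng\rangle$, and $N$ has the same eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ as the normalized Laplacian.
We always assume $\lambda_{k+1}>0$.
Let $\HC$ be the span of the bottom $k$ eigenfunctions of $N$, and $\Pi$ the orthogonal projection onto $\HC$.
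The constant functions belong to $\HC$.

Adjoints, denoted by $*$, refer to $\langle\cdot,\cdot\rangle$ and to the usual inner product of $\Real^k$.
The symbol $\|\cdot\|_2$ stands for the Euclidean norm or the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the $i$th unit vector.
The constants $c,C>0$ and those hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript shows otherwise.

\section{Spectral Algorithms and Well-Clustered Graphs} \label{Sec: Overview}

\subsection{Spectral Algorithms}

For an orthonormal basis $x_1,\ldots,x_k$ of $\HC$, the two embedding maps are
\[
 \SmMap(v)=(x_1(v),\ldots,x_k(v)),\qquad \NjwMap(v)=\SmMap(v)/\|\SmMap(v)\|_2 .
\]
The basis of eigenfunctions gives the usual definitions.
Another basis changes the points by an isometry, which does not affect $k$-means.

Given a map $F$, a {\it solution} consists of a partition $A_1,\ldots,A_k$ of $V$, with empty parts allowed, and centers $z_1,\ldots,z_k\in\Real^k$.
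Following \cite{Miz21}, we denote by $\Prob(Y)$ the problem of minimizing the cost
\[
 \sum_{i=1}^k\sum_{v\in A_i}d_v\|F(v)-z_i\|_2^2 .
\]
This formulation incorporates assumption (A) of \cite{Miz21}.
The standard problem $\Prob(X)$ is obtained by omitting the weights $d_v$.

A solution is {\it $\alpha$-approximate} if its cost is at most $\alpha$ times the minimum $\OPT$.
It is {\it Voronoi} if every point is assigned to a nearest center.
It is {\it stable} if, in addition, the center of every nonempty part is its weighted centroid.
Optimal solutions are stable.
Running Lloyd's algorithm to convergence makes any solution stable without increasing its cost.

\subsection{Well-Clustered Graphs}

Let $\phi(S)=\cut(S)/\mu(S)$, and let $\phi_k(G)$ be the minimum of $\max_i\phi(S_i)$ over all partitions into $k$ nonempty sets.
Among the minimizers, let $\bar\phi_k(G)$ be the least value of $\frac1k\sum_i\phi(S_i)$.
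We call a partition {\it optimal} if it attains both values.
The two gaps are
\[
 \Upsilon=\lambda_{k+1}/\phi_k(G),\qquad \Psi=\lambda_{k+1}/\bar\phi_k(G),
\]
and they satisfy $\Upsilon\le\Psi\le k\Upsilon$.

From now on $S_1,\ldots,S_k$ is an optimal partition and $\mu_i=\mu(S_i)$.
Its {\it imbalance} is $\mu_{\max}/\mu_{\min}$, and $\beta$ denotes an upper bound on the imbalance.
The {\it error} of a solution is the quantity bounded in \cite{Pen17,Kol16,Miz21},
\[
 \err=\min_{\pi}\max_i\frac{\mu(A_{\pi(i)}\triangle S_i)}{\mu_i},
\]
where $\pi$ ranges over permutations.
Let $\ERR_\Upsilon(k,\beta,t)$ be the supremum of $\min\{1,\err\}$ over all graphs with $\Upsilon\ge t$, all optimal partitions with imbalance at most $\beta$, and all optimal solutions of $\Prob(Y)$ with $F=\NjwMap$.
Define $\ERR_\Psi(k,\beta,t)$ in the same way with the condition $\Psi\ge t$.

\section{Worst-Case Analysis of Spectral Algorithms} \label{Sec: Analysis}

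Our main results are the next two theorems.

\begin{theo}\label{Theo: Main}
 For every $0<\delta<1/2$ there is a constant $C_\delta\ge1$ such that the following holds for all $\beta\ge1$ and $t\ge1$.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $k\ge3$ and $t\le(\frac12-\delta)(\sqrt{k-1}-1)(k-1)\beta$, then $\ERR_\Upsilon$ and $\ERR_\Psi$ are both
  \[ \Theta_\delta\bigl(\min\{1,\,k\beta/t\}\bigr). \]
  \item If $k\ge3$ and $t\ge\bigl((\frac12+\delta)\sqrt k+C_\delta\bigr)k\beta$, then
  \[
   \ERR_\Upsilon=\Theta_\delta\biggl(\frac{k\sqrt\beta}{t}\biggr)
   \quad\mbox{and}\quad
   \ERR_\Psi=\Theta_\delta\biggl(\frac{\min\{k\beta,\,k^2\sqrt\beta\}}{t}\biggr).
  \]
  \item If $k=2$, then $\ERR_\Upsilon$ and $\ERR_\Psi$ are both $\Theta(\min\{1,\sqrt\beta/t\})$.
 \end{enumerate}
\end{theo}

\begin{theo}\label{Theo: Standard}
 Consider optimal solutions of the standard problem $\Prob(X)$, and let $\Delta=d_{\max}/d_{\min}$.
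 \begin{enumerate}[{\normalfont (a)}]
  \item (Case of $F=\SmMap$) \ If $\Psi\ge200k\Delta$, then $\err\le24k/\Psi$.
  For every $k\ge3$ and every integer $\Delta\ge20000$, there is a connected graph with imbalance at most $2$, $\Psi\ge k\Delta/500$ and $\err\ge1/2$.
  \item (Case of $F=\NjwMap$) \ If $\Psi\ge800k\beta\Delta$, then $\err\le96k\beta/\Psi$.
  For every $k\ge4$, $\beta\ge2$ and integer $\Delta\ge20000$, there is a connected graph with imbalance at most $\beta$, $\Psi\ge\Upsilon\ge k\beta\Delta/150$ and $\err\ge1/2$.
 \end{enumerate}
\end{theo}

Table \ref{Tab: Comparison} compares Theorem \ref{Theo: Main} with the previous guarantee.
Theorem \ref{Theo: Standard} shows that no gap assumption involving only $k$ and $\beta$ suffices for the standard algorithms, even if $k$-means is solved exactly.

\begin{table}[h]
 \centering
 \caption{Worst-case error for $F=\NjwMap$ and exact $k$-means. The two middle rows are for fixed $\delta$ and large $k$.}
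 \label{Tab: Comparison}
 \begin{tabular}{lcc}
  \toprule
  & Gap & Error \\
  \midrule
  Theorem 1(b) of \cite{Miz21} & $\Psi\ge600k\beta$ & $O(k\beta/\Psi)$ \\
  \midrule
  Theorem \ref{Theo: Main}(a) & $k\beta\le\Upsilon\le(\frac12-\delta)k^{3/2}\beta$ & $\Theta(k\beta/\Upsilon)$ \\
  Theorem \ref{Theo: Main}(b) & $\Upsilon\ge(\frac12+\delta)k^{3/2}\beta$ & $\Theta(k\sqrt\beta/\Upsilon)$ \\
  Theorem \ref{Theo: Main}(c), $k=2$ & $\Upsilon\ge\sqrt\beta$ & $\Theta(\sqrt\beta/\Upsilon)$ \\
  \bottomrule
 \end{tabular}
\end{table}

Theorem \ref{Theo: Main} follows from an upper and a lower bound.
The upper bound also covers approximate solutions.

\begin{theo}\label{Theo: Upper}
 Let $F=\NjwMap$, and consider a stable $\alpha$-approximate solution of $\Prob(Y)$.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $\Psi\ge800\alpha k\beta$, then $\err\le96k\beta/\Psi$.
  \item If $\Psi\ge C(\alpha+\sqrt k)k\beta$, then $\err=O(k\sqrt\beta/\Upsilon)$.
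  \item If $\alpha=1$ and $\Psi\ge\bigl((\frac12+\delta)\sqrt k+C_\delta\bigr)k\beta$, then $\err=O_\delta(k\sqrt\beta/\Upsilon)$.
  \item If $k=2$ and $\Upsilon\ge C\alpha\sqrt\beta$, then $\err=O(\sqrt\beta/\Upsilon)$.
 \end{enumerate}
\end{theo}

Part (a) is essentially Mizutani's bound, and serves as the starting point for the other parts.

\begin{theo}\label{Theo: Lower}
 Let $k\ge2$, $\beta\ge1$ and $t\ge1$.
 For each item below there is a connected regular graph with the stated gap, all of whose optimal partitions have imbalance at most $\beta$.
 The bound on $\err$ holds for every optimal partition and every optimal solution of $\Prob(Y)$ with $F=\NjwMap$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\Upsilon\ge t$ and $\err\ge c\min\{1,k/t\}$. This item also holds for $F=\SmMap$.
  \item $\Upsilon\ge t$ and $\err\ge c_\delta\min\{1,k\beta/t\}$, provided that $k$ and $t$ are as in Theorem \ref{Theo: Main}(a).
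  \item $\Upsilon\ge t$ and $\err\ge c\min\{1,k\sqrt\beta/t\}$.
  \item $\Psi\ge t$ and $\err\ge c\min\{1,k\beta/t,k^2\sqrt\beta/t\}$.
 \end{enumerate}
\end{theo}

Part (a) shows that Mizutani's guarantee for $\SmMap$ is optimal in $k$ and $\Psi$, in agreement with Sinop's remark.
Since the graphs are regular, all four bounds apply to $\Prob(X)$ as well.

\begin{proof}[(Proof of Theorem \ref{Theo: Main})]
 Note that $\ERR_\Upsilon\le\ERR_\Psi\le1$.
 Part (a) follows from Theorems \ref{Theo: Upper}(a) and \ref{Theo: Lower}(b).
 In part (b), the upper bounds follow from Theorem \ref{Theo: Upper}(a), (c) and $\Upsilon\le\Psi\le k\Upsilon$, and the lower bounds from Theorem \ref{Theo: Lower}(c), (d).
 Part (c) follows from Theorems \ref{Theo: Upper}(d) and \ref{Theo: Lower}(c), because $\Psi\le2\Upsilon$.
\end{proof}

\section{Structure Theorem} \label{Sec: Structure}

\subsection{Proof Strategy}

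We first explain the transition informally.
Consider one cluster of volume $1$, $k-1$ clusters of volume $\beta$, and a set $Z$ of volume $J\ll1$ that is attached evenly to the large clusters.
The clusters are mapped close to the unit vectors, and the image of $Z$ has inner product about $1/\sqrt k$ with each large cluster.
There are two ways to make $k$-means put $Z$ in the small cluster, and each causes an error of about $J$.

The first is to let $Z$ drag the center of the small cluster.
Adding $Z$ to the small cluster costs about $2J/(1+J)$, while adding it to a large one costs about $2J(1-1/\sqrt k)$.
So this works when $J>1/\sqrt k$, and the gap is about $k\beta/(2J)$.
The second is to tilt $Z$ by sending a fraction of order $1/(k\sqrt\beta)$ of its edges to the small cluster.
This works for every $J$, but the gap is only of order $k\sqrt\beta/J$.

The main task is to prove that no graph behaves worse.
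The structure theorems of \cite{Pen17,Miz21,Mac22} are mean-square estimates, and they allow a volume of order $k\mu_{\max}/\Psi$ to be mapped anywhere.
We show that only a much smaller volume can lean toward a given wrong cluster.
Any other node can be captured only by dragging, and we bound the volume available for dragging with the best constant.

\subsection{Extension to the Normalized Embedding}

We use the abbreviations
\[
 \lambda=\lambda_{k+1},\qquad \epsilon=k/\Psi,\qquad \theta=k\sqrt\beta/\Upsilon .
\]
They satisfy $1/\Upsilon\le\epsilon\le\theta/\sqrt\beta$.
Define the isometry $\Gamma:\Real^k\to\Real^V$ by $\Gamma a=\sum_ia_i\one_{S_i}/\sqrt{\mu_i}$.

The next lemma uses the same basis as Theorem 4 of \cite{Miz21}.
Its operator norm estimate is as in \cite{Sin16}, and its trace estimate is in the spirit of \cite{Mei05}.

\begin{lemm}\label{Lemm: Basis}
 Let $\Upsilon\ge4$. Then $\lambda_k\le2\lambda/\Upsilon$, and there is an isometry $\Phi:\Real^k\to\HC$ such that $x_i=\Phi e_i$ and $R=\Phi-\Gamma$ satisfy
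 \[
  \sum_{i}\sqrt{\mu_i}\,x_i=\one_V,\qquad \|R\|_2\le\frac2{\sqrt\Upsilon},\qquad
  \|R\|_F^2+\frac1\lambda\sum_i\EC(x_i)\le\frac{\epsilon}{1-2/\Upsilon}\le2\epsilon .
 \]
\end{lemm}
\begin{proof}
 Applying $(s-s')^2\le2s^2+2s'^2$ to the edges between clusters gives $\EC(\Gamma a)\le2\sum_i\phi(S_i)a_i^2$.
 Hence $\Gamma^*N\Gamma\preceq(2\lambda/\Upsilon)I$, and the min-max principle gives the bound on $\lambda_k$.
 Let $Q=\Gamma^*\Pi\Gamma$.
 Since $I-\Pi\preceq N/\lambda$, we have $0\preceq I-Q\preceq(2/\Upsilon)I$.
 Put $\Phi=\Pi\Gamma Q^{-1/2}$. This is an isometry, and
 \[
  R^*R=2(I-Q^{1/2})=2(I+Q^{1/2})^{-1}(I-Q)\preceq(1-1/\Upsilon)^{-1}(I-Q).
 \]
 The bound on $\|R\|_2$ follows.
 The vector $a=(\sqrt{\mu_i})_i$ has $\Gamma a=\one_V\in\HC$, so $Qa=a$ and $\Phi a=\one_V$.
 Finally, the decomposition $\Gamma=\Phi Q^{1/2}+(I-\Pi)\Gamma$ gives
 \[
  \epsilon\lambda=\tr(\Gamma^*N\Gamma)\ge\tr(Q\Phi^*N\Phi)+\lambda\,\tr(I-Q)
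  \ge(1-2/\Upsilon)\Bigl(\sum_i\EC(x_i)+\lambda\|R\|_F^2\Bigr). \qedhere
 \]
\end{proof}

In this basis, write
\[
 x(v)=\SmMap(v),\qquad y(v)=\NjwMap(v),\qquad m(v)=\max_\ell y_\ell(v),
\]
and put $r(v)=x(v)-e_i/\sqrt{\mu_i}$ for $v\in S_i$.
Lemma 1 of \cite{Miz21} states that $\|a/\|a\|_2-e\|_2\le2\|a-e\|_2$ for $a\neq0$ and a unit vector $e$.
Therefore
\begin{equation}\label{Exp: L2}
 \sum_vd_v\|r(v)\|_2^2=\|R\|_F^2\le2\epsilon,\qquad
 \sum_i\frac1{\mu_i}\sum_{v\in S_i}d_v\|y(v)-e_i\|_2^2\le8\epsilon .
\end{equation}
Our structure theorem supplies the information that (\ref{Exp: L2}) lacks.

\begin{theo}\label{Theo: Structure}
 Let $\Upsilon\ge400$ and $0<\eta\le1/10$.
 \begin{enumerate}[{\normalfont (a)}]
  \item Suppose that $h\in\HC$ is positive on at most half the volume of $S_\ell$ for every $\ell\ne i$. Then
  \[
   \sum_{v\notin S_i}d_v\min\{h_+(v),1\}^2\le\frac{6\mu_i}\Upsilon+\frac{12\|h\|\sqrt{\mu_i}}\Upsilon+\frac{36\|h\|^2}{\Upsilon^2}.
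  \]
  \item If $\Upsilon\ge64k/\eta^2$ and $\theta\le1$, then for every $i$ the set
  \[
   T_i=\bigl\{v\notin S_i:\ y_i(v)\ge\eta\,m(v)\ \mbox{ or }\ m(v)<(1-\eta)/\sqrt k\bigr\}
  \]
  has volume at most $800\,\theta\mu_i/\eta^2$.
  \item If $\epsilon\beta\le\eta^4$, then $\mu(\{v:m(v)\le\eta\})\le(\frac12+O(\eta))\,\epsilon\mu_{\max}$.
 \end{enumerate}
\end{theo}

We prove it in Section \ref{Sec: Proof of structure}.

\section{Proofs of Theorems \ref{Theo: Standard}, \ref{Theo: Upper} and \ref{Theo: Lower}} \label{Sec: Bounds}

\subsection{Upper Bounds}

We begin with a perturbation lemma for $k$-means of a familiar kind; compare Lemma 5.3 of \cite{Lei15}.

\begin{lemm}\label{Lemm: kmeans}
 Let $c_i\in\Real^k$ and $\sigma_i>0$ satisfy $\|c_i-c_j\|_2\ge\max\{\sigma_i,\sigma_j\}$ for $i\ne j$.
 Put $\omega_i=\sum_{v\in S_i}d_v\|F(v)-c_i\|_2^2$ and $\omega=\sum_i\omega_i$, and assume $100\alpha\omega\le\sigma_i^2\mu_i$ for all $i$.
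 Then every $\alpha$-approximate Voronoi solution of $\Prob(Y)$ can be renumbered so that
 \[
  \|z_i-c_i\|_2^2\le\frac{4\alpha\omega}{\mu_i},\qquad
  \mu(S_i\setminus A_i)\le\frac{12\omega_i}{\sigma_i^2},\qquad
  \mu(A_i\triangle S_i)\le\frac{12\omega}{\sigma_i^2}.
 \]
\end{lemm}
\begin{proof}
 The cost is at most $\alpha\omega$.
 If $v\in S_i$ is assigned to the center $z$, then $\min_j\|z_j-c_i\|_2^2\le2\|F(v)-z\|_2^2+2\|F(v)-c_i\|_2^2$.
 Summing over $S_i$ gives $\min_j\|z_j-c_i\|_2^2\le4\alpha\omega/\mu_i\le\sigma_i^2/25$.
 Thus different $c_i$ have different nearest centers, which defines the renumbering.

 Let $v\in S_j\cap A_i$ with $i\ne j$, and put $s=\|c_i-c_j\|_2$. Then
 \[
  \tfrac45s-\|F(v)-c_j\|_2\le\|F(v)-z_i\|_2\le\|F(v)-z_j\|_2\le\|F(v)-c_j\|_2+\tfrac15s .
 \]
 Hence $\|F(v)-c_j\|_2^2\ge0.09\max\{\sigma_i,\sigma_j\}^2$, and the last two bounds follow by summation.
\end{proof}

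\begin{proof}[(Proof of Theorem \ref{Theo: Upper})]
 \fbox{Part (a)} \
 Apply Lemma \ref{Lemm: kmeans} with $c_i=e_i$ and $\sigma_i=1$.
 By (\ref{Exp: L2}), $\omega_i\le8\epsilon\mu_i$ and $\omega\le8\epsilon\mu_{\max}$. We obtain
 \begin{equation}\label{Exp: Coarse}
  \|z_i-e_i\|_2^2\le32\alpha\epsilon\beta,\qquad
  \mu(S_i\setminus A_i)\le96\epsilon\mu_i,\qquad
  \mu(A_i\triangle S_i)\le96\epsilon\beta\mu_i .
 \end{equation}
 This part uses only the Voronoi property.

 \fbox{Parts (b) and (c)} \
 Fix a small $\eta\le1/64$. It is an absolute constant in part (b) and depends on $\delta$ in part (c).
 If $C$ and $C_\delta$ are large enough, the hypotheses imply $\alpha\epsilon\beta\le\eta^4$ and $\epsilon\beta\le2/\sqrt k$.
 In particular, (\ref{Exp: Coarse}) holds and $\err\le\min\{192/\sqrt k,\ 96\theta\sqrt\beta\}$.
 This proves the claim if $\theta>\eta^3/\sqrt k$ or $\beta<1/\eta$.
 We may therefore assume
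 \begin{equation}\label{Exp: Small}
  \theta\le\eta^3/\sqrt k,\qquad \Upsilon\ge k^{3/2}/\eta^3\ge64k/\eta^2,\qquad \epsilon\le2\eta/\sqrt k .
 \end{equation}
 Take the sets $T_i$ of Theorem \ref{Theo: Structure}(b), and put $B_i=A_i\setminus(S_i\cup T_i)$ and $B=\bigcup_iB_i$.
 It suffices to prove that $B$ is empty, for then $\mu(A_i\triangle S_i)\le96\epsilon\mu_i+\mu(T_i)=O(\theta/\eta^2)\mu_i$.
 Suppose that $B\neq\emptyset$.

 Let $z_i'$ be the centroid of $A_i\setminus B_i$.
 This set contains $A_i\cap S_i$, so its volume is at least $(1-\eta)\mu_i$. We claim that
 \begin{equation}\label{Exp: Clean centers}
  \|z_i'-e_i\|_2=O(\eta/\sqrt k).
 \end{equation}
 For $v\in S_i$ put $a=\sqrt{\mu_i}\,r(v)$, so that $y(v)=(e_i+a)/\|e_i+a\|_2$. Then
 \[
  \|y(v)-e_i-(I-e_ie_i^\top)a\|_2=O(\|a\|_2^2).
 \]
 For $\|a\|_2\le1/2$ this follows from $1/\|e_i+a\|_2=1-e_i^\top a+O(\|a\|_2^2)$; otherwise the left side is at most $2+\|a\|_2$.
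 Moreover, $\sum_{v\in A_i\cap S_i}d_vr(v)=R^*\one_{A_i\cap S_i}$ has norm at most $2\sqrt{\mu_i/\Upsilon}$.
 The remaining nodes of $A_i\setminus B_i$ lie in $T_i$. Using (\ref{Exp: L2}), we get
 \[
  \Bigl\|\sum_{v\in A_i\setminus B_i}d_v(y(v)-e_i)\Bigr\|_2\le\frac{2\mu_i}{\sqrt\Upsilon}+O(\epsilon)\mu_i+2\mu(T_i),
 \]
 and (\ref{Exp: Clean centers}) follows from (\ref{Exp: Small}).

 For $v\in B_i$, let $\ell(v)$ be an index with $y_{\ell(v)}(v)=m(v)$.
 Since $v\notin S_i\cup T_i$,
 \begin{equation}\label{Exp: Margin}
  \|y(v)-e_i\|_2^2-\|y(v)-e_{\ell(v)}\|_2^2=2(m(v)-y_i(v))\ge2(1-\eta)m(v)\ge\frac{2(1-\eta)^2}{\sqrt k}.
 \end{equation}
 Combining this with (\ref{Exp: Clean centers}) gives
 \begin{equation}\label{Exp: Gain}
  \|y(v)-z_i'\|_2^2-\|y(v)-z'_{\ell(v)}\|_2^2\ge\frac{2-O(\eta)}{\sqrt k}.
 \end{equation}
 Since the solution is stable, we also have
 \begin{equation}\label{Exp: Shift}
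  \mu(A_i)(z_i-z_i')=\sum_{v\in B_i}d_v(y(v)-z_i').
 \end{equation}

 Consider part (b).
 Equations (\ref{Exp: Coarse}) and (\ref{Exp: Shift}) give $\|z_j-z_j'\|_2=O(\epsilon\beta)=O(1/(C\sqrt k))$ for all $j$.
 For small $\eta$ and large $C$, inequality (\ref{Exp: Gain}) then shows that each $v\in B_i$ is strictly closer to $z_{\ell(v)}$ than to $z_i$.
 This contradicts the Voronoi property.

 Consider part (c). We bound $\mu(B)$ from both sides.
 By (\ref{Exp: Coarse}), $\|z_j-e_j\|_2\le\eta$ for all $j$.
 The Voronoi property thus shows that the left side of (\ref{Exp: Margin}) is at most $10\eta$.
 Hence $m(v)\le6\eta$ and $y_i(v)\ge-5\eta$ for $v\in B_i$.
 Theorem \ref{Theo: Structure}(c), applied with $6\eta$, gives
 \begin{equation}\label{Exp: B small}
  \mu(B)\le(\tfrac12+O(\eta))\,\epsilon\beta\mu_{\min}.
 \end{equation}
 Now modify the solution in two steps.
 Replacing every $z_i$ by $z_i'$ raises the cost by exactly $\sum_i\mu(A_i)\|z_i-z_i'\|_2^2$.
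 We have $\|y(v)-z_i'\|_2^2\le2+O(\eta)$ on $B_i$, so by (\ref{Exp: Shift}) this increase is at most
 \[
  (2+O(\eta))\sum_i\frac{\mu(B_i)^2}{\mu(A_i)}\le(2+O(\eta))\frac{\mu(B)^2}{\mu_{\min}} .
 \]
 Moving every $v\in B$ to the part $\ell(v)$ then lowers the cost by at least $(2-O(\eta))\mu(B)/\sqrt k$, by (\ref{Exp: Gain}).
 The solution is optimal and $\mu(B)>0$, so $\mu(B)\ge(1-O(\eta))\mu_{\min}/\sqrt k$.
 Together with (\ref{Exp: B small}), this yields $\Psi\le(\frac12+O(\eta))k^{3/2}\beta$.
 That is a contradiction when $\eta$ is a small multiple of $\delta$.

 \fbox{Part (d)} \
 Let $\mu_1\ge\mu_2$, and take $f\in\HC$ orthogonal to the constants with $\|f\|^2=\mu(V)$.
 Up to an isometry, $y(v)=(1,f(v))/\sqrt{1+f(v)^2}$.
 Hence $\|y(u)-y(v)\|_2\le2\min\{|f(u)-f(v)|,1\}$.
 Choose $v_0$ so that $f(v_0)$ is a median of $f$ on $S_1$ with respect to volume.
 Then $f(v_0)^2\mu_1/2\le\mu(V)\le2\mu_1$, so the two functions $h=\pm(f-f(v_0))$ satisfy $\|h\|^2\le10\mu_1$.
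 Theorem \ref{Theo: Structure}(a) applies to both with $i=2$.
 For $c_1=y(v_0)$ it gives
 \[
  \omega_1=O\biggl(\frac{\sqrt{\mu_1\mu_2}}{\Upsilon}+\frac{\mu_1}{\Upsilon^2}\biggr)=O\biggl(\frac{\sqrt\beta}\Upsilon\biggr)\mu_2 .
 \]
 For $c_2=e_2$, (\ref{Exp: L2}) gives $\omega_2\le8\epsilon\mu_2\le16\mu_2/\Upsilon$.
 It also gives $\mu_1\|c_1-e_1\|_2^2\le2\omega_1+16\epsilon\mu_1$, so $\|c_1-c_2\|_2\ge1$ for large $C$.
 Lemma \ref{Lemm: kmeans} with $\sigma_1=\sigma_2=1$ completes the proof.
\end{proof}

\subsection{A Family of Graphs}

All our examples consist of $k$ expanders joined through one independent set.
Clusters arranged around a hub were used for a different purpose in \cite{Lou12}.

The parameters are positive rationals $J$, $w_1,\ldots,w_k$ and $p_1,\ldots,p_k$ with $\sum_ip_i=1$.
Put $w_0=J$, $\rho_i=Jp_i/w_i$ and $\rho=\max_i\rho_i$. We require $\rho\le1/100$.
The graph has node classes $K_0,K_1,\ldots,K_k$, and we call $K_1,\ldots,K_k$ the {\it cores}.
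It has the following properties.
\begin{itemize}
 \item The class $K_a$ has volume $Uw_a$ for a large integer $U$, and its size is divisible by $2\,k!$.
 Its nodes have a common degree, prescribed to be $d$ or $\Delta d$.
 \item The class $K_0$ is independent, and no edge joins two different cores.
 Each node of $K_0$ sends a fraction $p_i$ of its edges to $K_i$.
 Each node of $K_i$ sends a fraction $\rho_i$ of its edges to $K_0$.
 \item Each core induces a regular graph whose second largest adjacency eigenvalue is at most $\sqrt\rho$ times its degree.
\end{itemize}
To construct it, choose first $d$ and then $U$ large and suitably divisible.
The biregular bipartite graphs between $K_0$ and $K_i$ then exist, as both sides count $UJp_i$ edges.
The cores exist by Friedman's theorem \cite{Fri08,Bor20}: for fixed $r\ge3$, there are simple $r$-regular graphs of every large even order with second eigenvalue at most $2\sqrt{r-1}+1$.
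The resulting graph is connected.
We measure volumes and costs in units of $U$.

\begin{lemm}\label{Lemm: Embedding}
 We have $\lambda_{k+1}\ge1-2\sqrt\rho\ge4/5$.
 The maps $\SmMap$ and $\NjwMap$ are constant on each $K_a$, with values $x^a$ and $y^a$, say.
 There is $\Lambda\ge1$ such that $q_i=p_i/(\Lambda-\rho_i)$ and $s_i=Jq_i/\sqrt{w_i}$ satisfy the following for $1\le i\ne j\le k$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\sum_iq_i=1$, $\ q_i/p_i\ge0.99\,q_j/p_j$, \ and \ $x^0=\sum_iq_ix^i$.
  \item The Gram matrix of $\sqrt{w_1}x^1,\ldots,\sqrt{w_k}x^k$ has all its eigenvalues in $[0.99,1]$.
  \item $-0.01\le(y^i)^\top y^j\le0$, and $\tau_i=(y^0)^\top y^i$ satisfies $0.99\,s_i/\|s\|_2\le\tau_i\le s_i/\|s\|_2$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 The functions that are constant on each class form an invariant subspace of $N$.
 Let $f$ be orthogonal to it.
 In $\|f\|^2-\EC(f)=2\sum_{\{u,v\}\in E}f(u)f(v)$, the edges inside the cores contribute at most $\sqrt\rho\|f\|^2$.
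 So do the edges at $K_0$, by the Cauchy--Schwarz inequality.
 Hence $\EC(f)\ge(1-2\sqrt\rho)\|f\|^2$.

 Within the invariant subspace, the functions vanishing on $K_0$ have Rayleigh quotient at most $\rho$, and $\one_{K_0}$ has Rayleigh quotient $1$.
 So this subspace has $k$ eigenvalues at most $\rho$ and one eigenvalue $\Lambda\ge1$.
 This proves the bound on $\lambda_{k+1}$.
 It also shows that $\HC$ is the orthogonal complement, within the subspace, of the eigenfunction $\xi$ for $\Lambda$.
 The eigenvalue equation on $K_i$ lets us take $\xi=1$ on $K_0$ and $\xi=-\rho_i/(\Lambda-\rho_i)=-Jq_i/w_i$ on $K_i$.
 Thus every $f\in\HC$, including $\one_V$, satisfies $f(K_0)=\sum_iq_if(K_i)$.
 With $\rho\le1/100$, this gives (a).

 We have $\|s\|_2^2=J\sum_iq_i|\xi(K_i)|\le J/99$.
 The Gram matrix of $\sqrt{w_0}x^0,\ldots,\sqrt{w_k}x^k$ is the projection onto the orthogonal complement of $(\sqrt J,-s_1,\ldots,-s_k)$.
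 Deleting its first row and column leaves $I-ss^\top/(J+\|s\|_2^2)$, which gives (b).
 Put $g_i=J+\|s\|_2^2-s_i^2\in[J,J/0.99]$.
 Normalizing the Gram matrix gives $(y^i)^\top y^j=-s_is_j/\sqrt{g_ig_j}$ and $\tau_i=\sqrt{J/g_i}\,s_i/\|s\|_2$, which proves (c).
\end{proof}

\begin{lemm}\label{Lemm: Partition}
 A set consisting of $K_i$ and a part of $K_0$ of volume $J_i$ has conductance
 \begin{equation}\label{Exp: Conductance}
  \frac{p_iJ+(1-2p_i)J_i}{w_i+J_i}\le\frac{p_iJ+J_i}{w_i}.
 \end{equation}
 If $\phi_k(G)<2/5$, then every optimal partition can be numbered so that each $S_i$ has this form.
\end{lemm}
\begin{proof}
 The formula is a direct count.
 Given $S\subseteq V$, let $\tilde S$ consist of $S\cap K_0$ and of all cores that have more than half of their nodes in $S$.
 Put $\kappa=\mu(S\triangle\tilde S)$.
 By the eigenvalue bound, $S$ cuts at least $\frac12(1-\sqrt\rho)(1-\rho)\kappa\ge0.44\kappa$ edges inside the cores, while $\tilde S$ cuts none.
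 At most $\rho\kappa$ other edges change their status.
 Hence, if $\kappa>0$ and $\phi(S)<2/5$,
 \[
  \cut(\tilde S)\le\cut(S)-\tfrac25\kappa<\phi(S)(\mu(S)-\kappa)\le\phi(S)\mu(\tilde S).
 \]
 For an optimal partition, every $\tilde S_i$ is therefore nonempty with $\phi(\tilde S_i)\le\phi(S_i)$, and the inequality is strict unless $\tilde S_i=S_i$.
 Subsets of $K_0$ have conductance $1$, so each of the disjoint sets $\tilde S_i$ contains a core, and hence exactly one.
 They thus form a partition, and optimality forces $\tilde S_i=S_i$.
\end{proof}

Let $\nu_a$ be the total weight of $K_a$ in the $k$-means problem, that is, its volume for $\Prob(Y)$ and its size for $\Prob(X)$.

\begin{lemm}\label{Lemm: Merge}
 For either map and either problem, an optimal solution joins two classes and leaves every other class as a part of its own.
 The joined pair minimizes
 \[
  W(a,a')=\frac{\nu_a\nu_{a'}}{\nu_a+\nu_{a'}}\|F(K_a)-F(K_{a'})\|_2^2 .
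 \]
\end{lemm}
\begin{proof}
 By Lemma \ref{Lemm: Embedding}(a) and (b), $F$ takes $k+1$ distinct values, so $\OPT>0$.
 An optimal solution has no empty part and no two equal centers, since a spare center could be used to lower the cost.
 Suppose that a class meets both $A_i$ and $A_j$.
 Moving one of its nodes from $A_i$ to $A_j$ preserves the cost, so $z_j$ must remain the centroid and must equal the image of the class.
 By symmetry so must $z_i$, a contradiction.
 Thus no class is split, and joining $K_a$ with $K_{a'}$ costs $W(a,a')$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[(Proof of Theorem \ref{Theo: Lower})]
 All degrees equal $d$ in this proof.

 \fbox{Part (a)} \
 Take $w_i=1$, $p_i=1/k$ and $J\le1/100$.
 Dividing $K_0$ evenly gives $\phi_k(G)\le2J/k$, so $\Upsilon\ge2k/(5J)$.
 The left side of (\ref{Exp: Conductance}) is the same strictly monotone function of $J_i$ for all $i$.
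 Hence every optimal partition has $J_i=J/k$ and imbalance $1$.
 By Lemma \ref{Lemm: Merge}, one part of the output contains $K_0$, so $\err\ge(J-J/k)/(1+J/k)\ge J/3$.
 Choose $J$ between one half of $\min\{1/100,2k/(5t)\}$ and this minimum.

 Part (a) implies the other parts when $\beta$ is bounded.
 We therefore assume that $\beta$ exceeds a large constant, which depends on $\delta$ in part (b).
 We use
 \[
  w_1=\cdots=w_{k-1}=b\in[\beta/2,\beta-3],\quad w_k=1,\quad p_1=\cdots=p_{k-1},\quad p_k\le1/300,\quad J\le3 .
 \]
 Dividing $K_0$ evenly among the large cores gives
 \begin{equation}\label{Exp: phi_k}
  \phi_k(G)\le\max\biggl\{\frac{2J}{(k-1)b},\ p_kJ\biggr\}\le\frac J{100}.
 \end{equation}
 By Lemma \ref{Lemm: Partition}, an optimal partition has imbalance at most $b+3\le\beta$.
 It also satisfies $(1-2p_k)J_k/(1+J_k)\le J/100$, so $J_k\le J/20$.
 By Lemma \ref{Lemm: Embedding}(c), any two cores satisfy
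 \[
  W(0,k)\le\frac{2J}{1+J}<\frac{2b}{1+b}\le W(i,j).
 \]
 In each part below we verify that
 \begin{equation}\label{Exp: Capture}
  W(0,k)<W(0,i)\quad\mbox{for } 1\le i<k .
 \end{equation}
 The output then contains the part $K_0\cup K_k$.
 If this part is matched with $S_k$, the error is at least $(J-J_k)/(1+J_k)$.
 Otherwise it is at least $1/(1+J_k)$.
 In both cases $\err\ge\frac12\min\{1,J\}$.

 \fbox{Part (b)} \
 Take $b=\lfloor\beta\rfloor-3$ and $p_i=w_i/((k-1)b+1)$.
 Put $\tau=1/\sqrt{k-1}$ and
 \[
  J_*=\frac{\tau}{1-\tau}=\frac1{\sqrt{k-1}-1}<2.42 .
 \]
 Since $s_1=\cdots=s_{k-1}$, we have $\tau_i\le\tau$ and $W(0,i)\ge2(1-\tau)J/(1+J/b)$ for $i<k$.
 So (\ref{Exp: Capture}) holds if $J(1-\tau-1/b)>\tau$.
 As $1-\tau>1/4$, it suffices that $J(1-4/b)>J_*$.

 Let $J^*=\min\{3,\ (1-\delta)(k-1)\beta/(2t)\}$.
 The assumption on $t$ gives $J^*\ge(1+\delta/3)J_*$.
 Choose a rational $J\le J^*$ with $J\ge\max\{J^*/2,\ (1+\delta/4)J_*\}$.
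 For large $\beta$, (\ref{Exp: Capture}) holds.
 Moreover, $\rho\le3/b$, so (\ref{Exp: phi_k}) gives
 \[
  \Upsilon\ge\bigl(1-2\sqrt{3/b}\bigr)\frac{(k-1)b}{2J}\ge(1-\delta)\frac{(k-1)\beta}{2J}\ge t .
 \]
 Finally, $J=\Omega(\min\{1,k\beta/t\})$.

 \fbox{Parts (c) and (d)} \
 Let $b$ be the largest perfect square not exceeding $\beta-3$, and take $p_k=2p_1/\sqrt b\le4/(k\sqrt b)$.
 For $i<k$, Lemma \ref{Lemm: Embedding} gives $s_k\ge1.98s_i$, and hence $\tau_k>\tau_i$.
 Since also $w_k<w_i$, (\ref{Exp: Capture}) holds for every $J$.
 By (\ref{Exp: phi_k}), $\phi_k(G)\le4J/(k\sqrt b)$.
 By (\ref{Exp: Conductance}), $\sum_{i<k}\phi(S_i)\le2J/b$. Therefore
 \[
  \Upsilon\ge\frac{k\sqrt b}{5J},\qquad \Psi\ge\frac{k\min\{b,k\sqrt b\}}{8J}.
 \]
 In each part, take $J\le1$ as large as the required gap allows, up to a factor of two.
\end{proof}

Two further consequences can be read off for large $\beta$.
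First, the returned part $K_0\cup K_k$ has conductance $(1-p_k)J/(1+J)\ge J/5$, whereas $\phi_k(G)\le J/100$.
So the lower bounds also apply to the additive term in the conductance guarantee of \cite{Miz21}.

Second, stability cannot be dropped from Theorem \ref{Theo: Upper}.
Let $k\ge3$ and $\alpha\ge2$, and take the graph of part (b) with an arbitrary $J\le1$, so that $\Upsilon=\Omega(k\beta/J)$.
Every $\tau_i$ is at most $1/\sqrt2$, so $\OPT\ge J/4$.
In an optimal solution, move a volume $\min\{1,(\alpha-1)J/16\}$ of $K_1$, rounded down to whole nodes, to the part containing $K_k$.
This costs at most $4$ per unit of volume.
The result is an $\alpha$-approximate solution with $\err=\Omega(\min\{1,\alpha J\})$.
Thus, for unrestricted $\alpha$-approximate solutions, Mizutani's bound $O(\alpha k\beta/\Psi)$ is tight at every gap.

\begin{proof}[(Proof of Theorem \ref{Theo: Standard})]
 An optimal solution of $\Prob(X)$ is a $\Delta$-approximate Voronoi solution of $\Prob(Y)$.
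 The upper bound for $\NjwMap$ is therefore (\ref{Exp: Coarse}).
 The one for $\SmMap$ is Lemma \ref{Lemm: kmeans} with $c_i=e_i/\sqrt{\mu_i}$, $\sigma_i=1/\sqrt{\mu_i}$ and $\omega\le2\epsilon$.

 For the lower bounds, we show that the joined pair consists of two cores.
 Then $K_0$ is a part of the output, and $\err\ge\min_iw_i/(w_i+J)\ge1/2$ by Lemma \ref{Lemm: Partition}.
 We rescale the sizes $\nu_a$ by a common factor.

 \fbox{Part (a)} \
 Take $w_i=1$, $p_1=9/10$, $p_2=\cdots=p_k$ and $J=200/\Delta\le1/100$.
 Give $K_0$ and $K_1$ degree $d$, and the other classes degree $\Delta d$.
 Then $\nu_0=200$, $\nu_1=\Delta$ and $\nu_i=1$ for $i\ge2$.
 Lemma \ref{Lemm: Embedding} gives $0.89\le q_1\le0.91$, $W(2,3)\le1$ and $\|x^0-x^i\|_2^2\ge0.99\|q-e_i\|_2^2$.
 Since $1-q_i\ge q_1$ for $i\ge2$,
 \[
  W(0,1)\ge\frac{200}{1.01}\cdot0.99\cdot0.09^2>1,\qquad
  W(0,i)\ge\frac{200}{201}\cdot0.99\cdot2\cdot0.89^2>1\quad(i\ge2).
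 \]
 So two cores are joined.
 By Lemma \ref{Lemm: Partition}, the imbalance is at most $1+J$ and $\sum_i\phi(S_i)\le2J$.
 Hence $\Psi\ge2k/(5J)=k\Delta/500$.

 \fbox{Part (b)} \
 Let $b=\lfloor\beta\rfloor-1\ge\beta/3$ and $J=10/\Delta$.
 For $i\le k-2$, take $w_i=b$ and $p_i=p_1$.
 For $j\in\{k-1,k\}$, take $w_j=1$ and $p_j=p_1/(100b)$.
 Give these last two cores degree $\Delta d$, and the other classes degree $d$.
 Then $\nu_0=10$, $\nu_i=b\Delta$ and $\nu_j=1$.
 Lemma \ref{Lemm: Embedding} gives $\tau_i\le1/\sqrt2$ and $\tau_j\le1/99$. Hence
 \[
  W(k-1,k)\le1.01,\qquad W(0,j)>1.7,\qquad W(0,i)>5,
 \]
 and two cores are joined.
 Dividing $K_0$ evenly among the first $k-2$ cores gives $\phi_k(G)\le2J/((k-2)b)$.
 Thus $\Upsilon\ge(k-2)b\Delta/25\ge k\beta\Delta/150$, and the imbalance is at most $b+J\le\beta$.
\end{proof}

\section{Proof of Theorem \ref{Theo: Structure}} \label{Sec: Proof of structure}

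We test a function of $\HC$ against its own truncation.
This device is classical in elliptic regularity theory \cite{Sta65}, and related arguments on level sets of eigenfunctions appear in \cite{Kwo13,Glu21}.
Here it requires a Poincar\'e inequality, which holds for functions that vanish on a large part of every cluster.

\begin{lemm}\label{Lemm: Poincare}
 Let $\Upsilon\ge400$. If the support of $\psi$ contains at most a fraction $q$ of the volume of every $S_\ell$, then
 \[
  \EC(\psi)\ge\bigl(1-(\sqrt q+2/\sqrt\Upsilon)^2\bigr)\lambda\|\psi\|^2 .
 \]
 In particular, $\EC(\psi)\ge\lambda\|\psi\|^2/3$ if $q=1/2$.
\end{lemm}
\begin{proof}
 The Cauchy--Schwarz inequality on each cluster gives $\|\Gamma^*\psi\|_2\le\sqrt q\|\psi\|$.
 Hence $\|\Pi\psi\|=\|\Phi^*\psi\|_2\le(\sqrt q+\|R\|_2)\|\psi\|$.
 Now use $\EC(\psi)\ge\lambda(\|\psi\|^2-\|\Pi\psi\|^2)$.
\end{proof}

The function $x_i$ may be slightly positive on all of another cluster.
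The next lemma corrects the signs on all clusters at once, without leaving $\HC$.

\begin{lemm}\label{Lemm: Correction}
 Let $\Upsilon\ge400$, and let $a\in\Real^k$ be a unit vector.
 There is a nonnegative vector $\gamma$ with $\|\gamma\|_2\le4/\sqrt\Upsilon$ such that, for every $\ell$, the function $\Phi(a-\gamma)$ exceeds $a_\ell/\sqrt{\mu_\ell}$ on at most half the volume of $S_\ell$.
\end{lemm}
\begin{proof}
 The map $\gamma\mapsto\bigl(\sqrt2\,\|\one_{S_\ell}\cdot R(a-\gamma)\|\bigr)_{\ell=1}^k$ has Lipschitz constant at most $\sqrt2\|R\|_2\le\sqrt{8/\Upsilon}<1/7$.
 It therefore has a fixed point $\gamma$, which is nonnegative.
 From $\|\gamma\|_2\le\sqrt{8/\Upsilon}\,(1+\|\gamma\|_2)$ we get $\|\gamma\|_2\le4/\sqrt\Upsilon$.
 On $S_\ell$ we have
 \[
  \Phi(a-\gamma)-a_\ell/\sqrt{\mu_\ell}=R(a-\gamma)-\gamma_\ell/\sqrt{\mu_\ell}.
 \]
 If $\gamma_\ell=0$, the right side vanishes on $S_\ell$.
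 Otherwise, since $\|\one_{S_\ell}\cdot R(a-\gamma)\|^2=\gamma_\ell^2/2$, Chebyshev's inequality shows that it is positive on a volume of at most $\mu_\ell/2$.
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: Structure})]
 \fbox{Part (a)} \
 If $h\in\HC$ and $u$ is a nondecreasing $1$-Lipschitz function of $h$, then
 \begin{equation}\label{Exp: Test}
  \EC(u)\le\EC(u,h)=\langle u,Nh\rangle\le\frac{2\lambda}\Upsilon\|h\|\|u\|.
 \end{equation}
 Take $u=\min\{h_+,1\}$ and $\psi=u\cdot\one_{V\setminus S_i}$.
 We have $\|u\|\le\sqrt{\mu_i}+\|\psi\|$ and $\EC(\psi)\le\EC(u)+\cut(S_i)$, where $\cut(S_i)\le\lambda\mu_i/\Upsilon$.
 Lemma \ref{Lemm: Poincare} gives
 \[
  \frac13\|\psi\|^2\le\frac{2\|h\|}\Upsilon\bigl(\sqrt{\mu_i}+\|\psi\|\bigr)+\frac{\mu_i}\Upsilon .
 \]
 The claim follows from $2\|h\|\|\psi\|/\Upsilon\le\|\psi\|^2/6+6\|h\|^2/\Upsilon^2$.

 \fbox{Part (b)} \
 Put $M=\sum_\ell\sqrt{\mu_\ell}$ and $\bar m(v)=\max_\ell x_\ell(v)$.
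 Then $M/\Upsilon\le\theta\sqrt{\mu_i}$.
 The identity $\sum_\ell\sqrt{\mu_\ell}\,x_\ell=\one_V$ gives the pointwise bound
 \[
  \bar m(v)\ge1/M .
 \]
 Every $\gamma$ supplied by Lemma \ref{Lemm: Correction} has $\sum_\ell\gamma_\ell\le4\sqrt{k/\Upsilon}\le\eta/2$.
 Since $\gamma$ is nonnegative, $\Phi\gamma\le\eta\bar m/2$ everywhere.

 First take $a=e_i$ and $h=x_i-\Phi\gamma$, so that $\|h\|\le2$.
 If $y_i(v)\ge\eta m(v)$, then $x_i(v)\ge\eta\bar m(v)$ and so $h(v)\ge\eta/(2M)$.
 Part (a), applied to $2Mh/\eta$, gives
 \begin{equation}\label{Exp: First set}
  \mu(\{v\notin S_i:y_i(v)\ge\eta m(v)\})\le\biggl(6\theta+\frac{48\theta}\eta+\frac{576\theta^2}{\eta^2}\biggr)\mu_i .
 \end{equation}

 Next, for each $j$, take $a=-e_j$ with its correction $\gamma^j$, and put $h_j=-x_j-\Phi\gamma^j$.
 This function is positive on at most half the volume of every cluster.
 Lemma \ref{Lemm: Poincare} and (\ref{Exp: Test}) with $u=(h_j)_+$ give $\|(h_j)_+\|\le6\|h_j\|/\Upsilon\le12/\Upsilon$.
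 Let $H(v)=\bigl(\sum_j(h_j)_+(v)^2\bigr)^{1/2}$.
 Then $\|H\|^2\le144k/\Upsilon^2$, and hence
 \begin{equation}\label{Exp: Second set}
  \mu(\{v:H(v)>\eta\sqrt k/M\})\le\frac{144M^2}{\eta^2\Upsilon^2}\le\frac{144\theta^2}{\eta^2}\mu_i .
 \end{equation}
 We have $|x_j|\le\bar m+(h_j)_+$ for every $j$.
 Outside the set in (\ref{Exp: Second set}), it follows that
 \[
  \|x(v)\|_2\le\sqrt k\,\bar m(v)+H(v)\le(1+\eta)\sqrt k\,\bar m(v),
 \]
 and so $m(v)\ge(1-\eta)/\sqrt k$.
 Adding (\ref{Exp: First set}) and (\ref{Exp: Second set}) proves the claim.

 \fbox{Part (c)} \
 Let $Z=\{v:m(v)\le\eta\}$ and $u(v)=\min_\ell\|x(v)-e_\ell/\sqrt{\mu_\ell}\|_2$.
 Then $u(v)\le\|r(v)\|_2$, so $\|u\|^2\le\|R\|_F^2\le2\epsilon$.
 For $v\in Z$ and every $\ell$,
 \[
  \|x(v)-e_\ell/\sqrt{\mu_\ell}\|_2^2\ge\|x(v)\|_2^2-\frac{2\eta\|x(v)\|_2}{\sqrt{\mu_\ell}}+\frac1{\mu_\ell}\ge\frac{1-\eta^2}{\mu_\ell}.
 \]
 Thus $u\ge(1-\eta)/\sqrt{\mu_{\max}}$ on $Z$.

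 Put $\psi=(u-\eta/\sqrt{\mu_{\max}})_+$.
 Its support has volume at most $2\epsilon\mu_{\max}/\eta^2\le2\eta^2\mu_{\min}$.
 Since $1/\Upsilon\le\epsilon\le\eta^4$, Lemma \ref{Lemm: Poincare} gives $\EC(\psi)\ge(1-\eta)\lambda\|\psi\|^2$.
 On the other hand, $\psi(v)$ is a $1$-Lipschitz function of $x(v)$, so $\EC(\psi)\le\sum_\ell\EC(x_\ell)$.
 The set $Z$ therefore contributes to both terms of the trace estimate in Lemma \ref{Lemm: Basis}:
 \[
  \frac{\epsilon}{1-2\eta^4}\ge\|u\|^2+(1-\eta)\|\psi\|^2
  \ge\bigl((1-\eta)^2+(1-\eta)(1-2\eta)^2\bigr)\frac{\mu(Z)}{\mu_{\max}} .
 \]
 This gives $\mu(Z)\le(\frac12+O(\eta))\epsilon\mu_{\max}$.
\end{proof}

\section{Concluding Remarks}

We determined the order of the worst-case error for the map of Ng et al., outside a window of gaps whose endpoints are within a constant factor of each other.
The difference between the two maps in Mizutani's guarantees is real.
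For $k\ge3$, normalization multiplies the required gap by $\beta$.
In terms of $\Upsilon$, it multiplies the error by $\beta$ below the threshold and by $\sqrt\beta$ above it.
Omitting the degree weights multiplies the required gap $\Psi$ by the degree ratio.

Some finer questions remain.
We located the threshold only asymptotically in $k$, and we do not know whether $\frac12(k-1)(\sqrt{k-1}-1)\beta$ is its position for fixed $k$ and $\beta\to\infty$.
For stable solutions that are not optimal, we did not determine the leading constant.
Finally, the lower bounds of Theorem \ref{Theo: Standard} leave out $k=2$, and $k=3$ for $\NjwMap$.
Theorem \ref{Theo: Main}(c) suggests that these cases may behave differently.

\end{document}
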